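# SMML regions are bounded polytopes with exponentially many facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strict minimum message length (SMML) estimator divides the data space into regions so as to give the shortest expected two-part code. For a $d$-dimensional exponential family, these regions are known to be intersections of half-spaces. This paper determines the order of their size and complexity. Wherever the Fisher metric and the marginal density vary slowly, every region is shown to be a bounded convex polytope with Fisher diameter of order $\sqrt d$ and with $e^{\Theta(d)}$ facets. In high dimensions the number of facets lies between $(7/6)^d$ and $7^d$, independently of the family and the prior. The hypothesis holds on compact sets for large samples, so we also obtain the continuous-data form of a localisation property assumed in recent work. For a normal mean, we show in addition that the number of regions is finite exactly when the prior has bounded support.

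## 1 Introduction

In minimum message length inference, data are described by first asserting a parameter value and then encoding the data with the asserted distribution [12]. The strict minimum message length (SMML) estimator is the rule for which this description is shortest on average. It partitions the data space into regions, one for each assertion.

For exponential families with continuous sufficient statistics, Dowty [6, Theorem 4] showed that each region is cut out by explicit linear inequalities, a special case of a condition of Wallace [12, p. 156]. His proof assumes finitely many regions with piecewise smooth boundaries. Makalic and Schmidt gave analogues for countable data [10] and for an entropic variant of SMML [11]. None of these results says whether a region is bounded, how large it is, or how many of the inequalities give facets. Indeed, the asymptotic theory in [10] assumes that the regions are localised at scale $n^{-1/2}$ for sample size $n$, and leaves a derivation of this for future work.

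SMML is a form of entropy-constrained quantization [5], for which György, Linder, Chou and Betts [9] studied the existence of optima and the finiteness of their codebooks. The closest results on individual cells concern other objectives. For quantizers with a fixed number of points, Gruber [8] proved packing and covering bounds. Choksi and Lu [4] bounded the number of facets by about $3\times10^{20}$ in three dimensions, noting that their method works in any dimension. Lower bounds on cell masses in related planar problems appear in [2, 3]. We take from this literature the idea of testing an optimum by inserting or removing a point, and of counting neighbours by their volumes. We know of no earlier exponential lower bound on the number of facets of every cell.

This paper gives upper and lower bounds, of matching order in $d$, for the diameter, the volume radius and the logarithm of the number of facets of an SMML region. Section 2 sets up the problem without restricting the number or smoothness of the regions. Section 3 derives the inequalities on which the paper rests, and Section 4 uses them to prove the main theorem, under a local hypothesis of slow variation. Section 5 verifies this hypothesis for large samples. Section 6 treats the normal mean, and Section 7 is a summary. Two routine lemmas are proved in Appendix A.

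## 2 SMML estimators with any number of regions

Let $h\ge0$ be measurable on $\mathbb R^d$ and let $\psi(\theta)=\log\int e^{x\cdot\theta}h(x)\,dx$. We assume that the set $\Theta$ where $\psi$ is finite is non-empty and open, and we consider the densities
$$f(x|\theta)=\exp(x\cdot\theta-\psi(\theta))\,h(x),\qquad\theta\in\Theta.\tag{1}$$
Let $\mathcal X$ be the interior of the convex hull of their common support.

We use the following standard facts [1, Chapters 7–9]. The function $\psi$ is convex and lower semicontinuous on $\mathbb R^d$, and $\nabla\psi:\Theta\to\mathcal X$ is a diffeomorphism. The conjugate $\phi(x)=\sup_\theta(x\cdot\theta-\psi(\theta))$ is smooth on $\mathcal X$, and $\nabla\phi=(\nabla\psi)^{-1}$ is the maximum likelihood estimator. The matrix $\operatorname{Hess}\phi$ is the Fisher information for the expectation parameter.

For $x,y\in\mathcal X$ and $\theta=\nabla\phi(y)$, define
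$$D(x,y)=\phi(x)-\phi(y)-\nabla\phi(y)\cdot(x-y)=\phi(x)-x\cdot\theta+\psi(\theta).\tag{2}$$
This is non-negative and vanishes only when $x=y$.

Let $\Pi$ be a prior probability measure on $\Theta$, let $r(x)=\int f(x|\theta)\,\Pi(d\theta)$, and let $X$ have density $r$. We write $r(A)=\Pr(X\in A)$. Since $D(x,\mu)-D(x,y)$ is affine in $x$,
$$\mathbb E[D(X,\mu)-D(X,y)\mid X\in A]=D(y,\mu)\qquad\text{when } y=\mathbb E[X\mid X\in A].\tag{3}$$

An *estimator* consists of a finite or countable measurable partition $(U_i)$ of $\mathcal X$ with $r(U_i)>0$, assertions $\theta_i\in\Theta$, and coding probabilities $q_i>0$ with sum $1$. Put $\mu_i=\nabla\psi(\theta_i)$. The message length $-\log(q_if(x|\theta_i))$ equals $-\log q_i+D(x,\mu_i)$ plus a function of $x$ alone. An *SMML estimator* is therefore defined as a minimizer of
$$L=\sum_i\int_{U_i}\bigl(-\log q_i+D(x,\mu_i)\bigr)\,r(x)\,dx.$$
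We assume throughout that $L$ is finite for some estimator, as it is when $X$ and $\phi(X)$ are integrable. The number of regions is part of the minimization, as in [12], whereas it is prescribed in [6].

It is convenient to drop both the partition and the normalization. A *codebook* is a non-empty finite or countable family of pairs $(q_i,\mu_i)\in(0,\infty)\times\mathcal X$ with $\sum q_i<\infty$. For a codebook, put $\theta_i=\nabla\phi(\mu_i)$ and $\lambda_i(x)=\log q_i+x\cdot\theta_i-\psi(\theta_i)$, and define
$$w(x)=\inf_i\bigl(-\log q_i+D(x,\mu_i)\bigr)=\phi(x)-\sup_i\lambda_i(x),\qquad J=\mathbb E\,w(X)+\sum_iq_i-1.\tag{4}$$

In this paper a *polytope* is always compact and convex. The next lemma adapts known facts [5, 6, 9, 12] to our setting.

**Lemma 1.** *SMML estimators exist, and each has the following properties.*

*(a) Its codebook minimizes $J$ among all codebooks, and its assertions are distinct.*

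*(b) Up to sets of probability zero,*
$$U_i=\{x\in\mathcal X:\lambda_i(x)\ge\lambda_j(x)\text{ for all }j\}.\tag{5}$$
*The sets (5) cover $\mathcal X$, and each compact subset of $\mathcal X$ meets only finitely many of them.*

*(c) $q_i=r(U_i)$ and $\mu_i=\mathbb E[X\mid X\in U_i]$.*

*(d) Take the regions to be the sets (5), and call $U_k$ a neighbour of $U_i$ if $k\ne i$ and the two sets meet. If $U_i$ is compact, then it is the polytope cut out of $\mathbb R^d$ by the inequalities $\lambda_i\ge\lambda_k$ for its finitely many neighbours.*

*Proof.* This is deferred to Appendix A. ∎

From now on we fix an SMML estimator, and its *regions* are the sets (5). We write $B(x,t)$ for the closed ball with centre $x$ and radius $t$, and $\log_+=\max(\log,0)$.

## 3 Perturbations of the codebook

By Lemma 1, no change to the codebook can reduce $J$. In this section we apply this to two changes: adding an assertion, and lowering one coding probability. The results hold for every family and prior.

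**Lemma 2.** *If $r(A)>0$ and $y\in\mathcal X$, then*
$$\mathbb E[w(X)-D(X,y)\mid X\in A]\le1-\log r(A).\tag{6}$$
*In particular, if $A\subseteq U_i$ and $y=\mathbb E[X\mid X\in A]$, then*
$$r(A)\le q_i\exp\bigl(1-D(y,\mu_i)\bigr).\tag{7}$$

*Proof.* Add the pair $(r(A),y)$ to the codebook. The new $w$ is nowhere larger than the old one, and on $A$ it is at most $-\log r(A)+D(\cdot,y)$. So the change in $J$ is at most
$$r(A)\bigl(1-\log r(A)+\mathbb E[D(X,y)-w(X)\mid X\in A]\bigr).$$
This must be non-negative, which gives (6). On $U_i$ we have $w=-\log q_i+D(\cdot,\mu_i)$, so (7) follows from (3). ∎

Suppose now that $U_i$ is a polytope. By Lemma 1(d), we can index its facets $F_k$ by distinct neighbours so that $\lambda_i=\lambda_k$ on $F_k$. Put $\Delta_k=|\theta_i-\theta_k|$. The centroid $\mu_i$ is interior to $U_i$, so the pyramids $T_k$ with apex $\mu_i$ and base $F_k$ subdivide $U_i$. Integrals over $F_k$ are with respect to surface measure.

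**Lemma 3.** *For all $j\ne i$,*
$$\lambda_i(\mu_i)-\lambda_j(\mu_i)\ge1.\tag{8}$$
*If $U_i$ is a polytope, and $p$ is continuous with $0\le p\le r$ almost everywhere on $U_i$, then*
$$\sum_k\frac1{\Delta_k}\int_{F_k}p\le q_i.\tag{9}$$

*Proof.* Let $g=\lambda_i-\sup_{j\ne i}\lambda_j$ and $s>0$. Replacing $q_i$ by $e^{-s}q_i$ raises $w$ by $\min(s,g)$ on $U_i$ and leaves it unchanged elsewhere. Since $J$ cannot decrease,
$$\int_{U_i}\min(s,g)\,r\,dx\ge(1-e^{-s})q_i.$$
Letting $s\to\infty$ gives $\mathbb E[g(X)\mid X\in U_i]\ge1$. Since $g\le\lambda_i-\lambda_j$ and the latter is affine, (8) follows from Lemma 1(c).

Subtracting the same inequality from $\int_{U_i}sr\,dx=sq_i$ gives
$$\int_{U_i}(s-g)_+\,r\,dx\le(s-1+e^{-s})q_i\le\tfrac12s^2q_i.$$
At a point of $T_k$ at height $u$ above the base, $g\le\lambda_i-\lambda_k=\Delta_ku$. The integral of $p$ over the section of $T_k$ at height $u$ tends to $\int_{F_k}p$ as $u\to0$, and $\int_0^\infty(s-\Delta_ku)_+\,du=s^2/(2\Delta_k)$. Summing over the pyramids, dividing by $s^2/2$ and letting $s\to0$ proves (9). ∎

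**Remark 1.** Inequality (9) is a second-variation inequality in the spirit of [6, Lemma 6]. That lemma moves one facet, and so bounds the terms of (9) one at a time. We need the bound on their sum, which comes from moving all the facets together.

## 4 The size and complexity of an SMML region

Fix $x_0\in\mathcal X$. An invertible affine change of the sufficient statistic does not affect the problem, so we may use *standard coordinates*, in which $x_0=0$ and $\operatorname{Hess}\phi(0)=I$. Lengths and volumes are then those of the Fisher metric at $x_0$, and $r$ denotes the density in these coordinates.

We say that the model is *$(\eta,K)$-flat at $x_0$* if there are a ball $B(0,R)\subseteq\mathcal X$ and a positive $C^1$ function $p$ on it such that
$$R^2\ge K\bigl(d+\log_+(1/p(0))\bigr)$$
and, almost everywhere on this ball,
$$e^{-\eta}I\le\operatorname{Hess}\phi\le e^\eta I,\qquad e^{-\eta}p\le r\le e^\eta p,\qquad|\nabla\log p|\le\eta\sqrt d.\tag{10}$$
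This condition involves only the family and the prior, and it allows $r$ to change by a factor exponential in $d$ across a ball of radius $\sqrt d$. We verify it in Sections 5 and 6.

The following is the main result of the paper.

**Theorem 4.** *There are positive absolute constants $\eta$, $K$, $C$ and $d_0$ with the following property. Suppose the model is $(\eta,K)$-flat at $x_0$, and let $U_i$ be a region containing $x_0$ of any SMML estimator. Then $U_i$ is a polytope. Let $N$ be its number of facets and let $\rho$ be the radius of a ball with the same volume. If $d\ge d_0$ then, in standard coordinates,*
$$B\Bigl(\mu_i,\frac1{5\sqrt d}\Bigr)\subseteq U_i\subseteq B(\mu_i,2\sqrt d),\tag{11}$$
$$0.55\sqrt d\le\rho\le1.01\sqrt d,\tag{12}$$
$$(7/6)^d\le N\le7^d.\tag{13}$$
*If $d<d_0$, the same bounds on the radii and on $N$ hold to within a factor $C$.*

*Proof.* The constants implied by $O(\cdot)$ in this proof are absolute, and in particular independent of $\eta$. We take $\eta$ small enough for the finitely many numerical comparisons below.

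Let $Z$ be a standard normal vector in $\mathbb R^d$. Since $\log\Pr(Z_1\ge b)\sim-b^2/2$ as $b\to\infty$, we can choose $b\ge1/\eta$, depending only on $\eta$, so that
$$e^{-2b^2}+\exp(1-e^\eta b^2/2)\le\tfrac12\Pr(Z_1\ge b).\tag{14}$$
Put
$$S=\sqrt d+2b,\qquad K=10^4(1+2b)^2,\qquad d_0=(2b/\eta)^2.$$
Then $d\le S^2$ and $1\le S\le\eta S^2$. When $d\ge d_0$ we also have $S\le(1+\eta)\sqrt d$ and $\eta d\ge4$.

Let $Q=p(0)\operatorname{vol}B(0,S)$ and $W=w+\log Q$, so that
$$W(x)=\min_j\bigl(\log(Q/q_j)+D(x,\mu_j)\bigr).$$
As $\operatorname{vol}B(0,S)\ge1$, flatness gives $R^2\ge10^4(S^2+\log_+(1/Q))$. It also gives
$$\bigl|\log(r(x)/p(0))\bigr|\le\eta+\eta S|x|\tag{15}$$
almost everywhere on $B(0,R)$.

If $y=x+uv\in\mathcal X$ with $|v|=1$ and $u>0$, and $\kappa(s)=v\cdot\operatorname{Hess}\phi(x+sv)\,v$, then
$$D(x,y)=\int_0^us\,\kappa(s)\,ds,\qquad D(y,x)=\int_0^u(u-s)\,\kappa(s)\,ds.$$
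So for $x,y\in B(0,R)$,
$$\tfrac12e^{-\eta}|x-y|^2\le D(x,y)\le\tfrac12e^\eta|x-y|^2,\qquad|\nabla\phi(x)-\nabla\phi(y)|\le e^\eta|x-y|.\tag{16}$$
Moreover, if $B(x,t)\subseteq B(0,R)$, then every $y\in\mathcal X$ with $|x-y|\ge t$ satisfies
$$\min\bigl(D(x,y),D(y,x)\bigr)\ge\tfrac12e^{-\eta}t^2.\tag{17}$$

*Claim 1: Suppose $|\mu_j|\le R/2$, and let $Y$ be distributed as $X-\mu_j$ given $X\in U_j$. Then for all unit vectors $v$ and $0<t\le R/2$,*
$$\Pr(v\cdot Y\ge t)\le\exp(1-e^{-\eta}t^2/2).\tag{18}$$
*Also, $\Pr(|Y|\ge e^\eta S)\le\frac12$ and $\log(q_j/Q)\le\eta S|\mu_j|+O(\eta)S^2$.*

If the set $\{x\in U_j:v\cdot(x-\mu_j)\ge t\}$ has positive probability, its centroid is at distance at least $t$ from $\mu_j$. So (18) follows from (7) and (17).

Take $Z$ independent of $Y$ and consider the event $Z\cdot Y\ge be^\eta S$. Conditioning on $Y$ shows that its probability is at least $\Pr(|Y|\ge e^\eta S)\Pr(Z_1\ge b)$. On this event, either $|Z|>S$ or $(Z/|Z|)\cdot Y\ge be^\eta$. The first alternative has probability at most $e^{-2b^2}$, by the Gaussian concentration bound $\Pr(|Z|>\sqrt d+s)\le e^{-s^2/2}$. The second has probability at most $\exp(1-e^\eta b^2/2)$, by (18). Hence (14) gives $\Pr(|Y|\ge e^\eta S)\le\frac12$.

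It follows that $q_j\le2r(B(\mu_j,e^\eta S))$, and (15) gives the last assertion.

*Claim 2: If $x\in U_j$, $|x|\le21S$ and $W(x)\le2S^2$, then $|x-\mu_j|\le3S$ and $\log(q_j/Q)\le O(\eta)S^2$.*

We have $D(x,\mu_j)=W(x)+\log(q_j/Q)$. Since $q_j\le1$, this is at most $2S^2+\log_+(1/Q)\le2R^2/10^4$. Applying (17) with $t=R/4$ shows that $|x-\mu_j|<R/4$, and so $|\mu_j|\le R/2$. Claim 1 and (16) now give
$$\tfrac12e^{-\eta}|x-\mu_j|^2\le2S^2+\eta S\bigl(21S+|x-\mu_j|\bigr)+O(\eta)S^2.$$
Therefore $|x-\mu_j|\le3S$, and Claim 1 gives the bound on $q_j$.

*Claim 3: If $x\in U_j$ and $|x|\le20S$, then*
$$|x-\mu_j|\le1.8S,\qquad-1.59S^2\le\log(q_j/Q)\le O(\eta)S^2.\tag{19}$$

Apply (6) with $A=B(x,S/2)$ and $y=x$. By (15), $\log r(A)\ge\log Q-d\log2-O(\eta)S^2$, and by (16), $D(\cdot,x)\le e^\eta S^2/8$ on $A$. So some $x'\in A$ satisfies
$$W(x')\le\bigl(\tfrac18+\log2+O(\eta)\bigr)S^2\le0.819S^2.$$
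Let $x'\in U_k$. Claim 2 and (16) give $|x'-\mu_k|^2\le(1.638+O(\eta))S^2\le(1.28S)^2$. Hence
$$\begin{aligned}
W(x)&\le W(x')+D(x,\mu_k)-D(x',\mu_k)\\
&\le W(x')+|x-x'|\,|x'-\mu_k|+\tfrac12|x-x'|^2+O(\eta)S^2\\
&\le(0.819+0.64+0.125+O(\eta))S^2\le1.59S^2.
\end{aligned}$$
The lower bound on $q_j$ follows because $\log(Q/q_j)\le W(x)$. Claim 2 now applies at $x$ and gives the upper bound on $q_j$. Finally, (16) gives $|x-\mu_j|^2\le(3.18+O(\eta))S^2\le(1.8S)^2$.

In Claims 4–6, $U_i$ denotes any region which meets $B(0,10S)$.

*Claim 4: $U_i$ is a polytope and $B(\mu_i,1/(4S))\subseteq U_i\subseteq B(\mu_i,1.8S)$. Every neighbour $U_k$ satisfies $|\mu_i-\mu_k|\le3.6S$, and $q_k$ satisfies the bounds in (19).*

By Claim 3, $|\mu_i|\le11.8S$ and
$$U_i\cap B(0,20S)\subseteq B(\mu_i,1.8S)\subseteq B(0,13.6S).$$
Since $U_i$ is convex, all of it lies in $B(\mu_i,1.8S)$. It is closed in $\mathcal X$, so it is compact, and it is a polytope by Lemma 1(d). The statements about $U_k$ follow from Claim 3 at a point of $U_i\cap U_k$. They imply $|\theta_i-\theta_k|\le4S$, by (16). So (8) shows that $\lambda_i\ge\lambda_k$ on $B(\mu_i,1/(4S))$ for every neighbour, and Lemma 1(d) gives the inner ball.

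We now use the facets $F_k$ and pyramids $T_k$ of Section 3. Let $t_k$ be the height of $T_k$, and put
$$m=\int_{U_i}p,\qquad a_k=\frac1m\int_{F_k}p,\qquad c_k=\frac1m\int_{T_k}p,\qquad z=\frac{S^2}{\rho^2}.$$
Note that $\sum c_k=1$. By (15),
$$\log(q_i/Q)=-\tfrac d2\log z+O(\eta)S^2.\tag{20}$$

*Claim 5: If $d\ge d_0$, then $z\le3.2$ and $\sum a_k\le\sqrt{3.2\,d}$.*

Applying (9) to $e^{-\eta}p$ and using $q_i\le e^\eta m$ gives
$$\sum_ka_k/\Delta_k\le e^{2\eta}.\tag{21}$$
The vector field $(x-\mu_i)p(x)$ is tangent to the sides of $T_k$. By (10) and Claim 4, its divergence on $T_k$ is $(1+O(\eta))\,d\,p(x)$. So the divergence theorem gives
$$a_kt_k=(1+O(\eta))\,d\,c_k.\tag{22}$$
Next,
$$t_k\Delta_k=\lambda_i(\mu_i)-\lambda_k(\mu_i)=\log(q_i/q_k)+D(\mu_i,\mu_k).$$
Combining this with (16), (20) and the upper bound on $q_k$ gives
$$\Delta_k^2\le2e^{3\eta}D(\mu_i,\mu_k)\le e^{3\eta}\bigl(2t_k\Delta_k+d\log_+z+O(\eta)d\bigr).$$
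Multiply by $a_k/\Delta_k$ and sum over $k$. By (21) and (22), we get $\sum a_k\Delta_k\le(1+O(\eta))(2+\log_+z)d$. The Cauchy–Schwarz inequality and (21) then give
$$\Bigl(\sum_ka_k\Bigr)^2\le(1+O(\eta))(2+\log_+z)\,d.\tag{23}$$

For a bound in the other direction we use the functional form of the isoperimetric inequality [7]. It says that the total variation of a compactly supported function $u$ is at least $d\,\omega^{1/d}\|u\|_{d/(d-1)}$, where $\omega$ is the volume of the unit ball. Take $u=p$ on $U_i$ and $u=0$ elsewhere. Its total variation is at most $m\sum a_k+m\eta\sqrt d$. Hölder's inequality gives $\|u\|_{d/(d-1)}\ge m/(\omega^{1/d}\rho)$. Therefore
$$\sum_ka_k+\eta\sqrt d\ge\frac d\rho\ge\frac{\sqrt{zd}}{1+\eta}.$$

Together with (23), this gives $z\le(1+O(\eta))(2+\log_+z)$. The function $z/(2+\log_+z)$ is increasing and $2+\log3.2<3.17$, so $z\le3.2$. Substituting this in (23) completes the proof of the claim.

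*Claim 6: If $d\ge d_0$, then $N\ge(7/6)^d$.*

We show that the pyramids are tall on average and that a tall pyramid has little mass. By (22) and Claim 5, $\sum c_k/t_k\le(1+O(\eta))\sqrt{3.2/d}$. So Jensen's inequality gives
$$\sum_kc_kt_k^2\ge\Bigl(\sum_kc_k/t_k\Bigr)^{-2}\ge(1-O(\eta))\frac d{3.2}.\tag{24}$$

Shrink $T_k$ towards its apex by the factor $e^{-\eta}$. This multiplies volumes by $e^{-\eta d}$. It moves each point by at most $1.8\eta S$, so it changes $\log p$ by at most $1.8\eta^2S\sqrt d\le\eta d/2$. The smaller pyramid therefore carries at most a fraction $e^{-\eta d/2}\le\frac12$ of $\int_{T_k}p$.

On the rest of $T_k$ we have $v_k\cdot(x-\mu_i)\ge e^{-\eta}t_k$, where $v_k$ is the outward unit normal to $F_k$. Since $t_k\le1.8S$, we may apply (18), and with (10) this gives
$$\tfrac12e^{-2\eta}c_k\le\exp(1-e^{-3\eta}t_k^2/2).$$
So $\log(1/c_k)\ge e^{-3\eta}t_k^2/2-2$. The entropy of $(c_k)$ is at most $\log N$, and hence (24) gives
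$$\log N\ge\sum_kc_k\log\frac1{c_k}\ge(1-O(\eta))\frac d{6.4}-2\ge0.155\,d.\tag{25}$$
This proves the claim, since $\log(7/6)<0.155$.

*Claim 7: If $U_i$ contains $x_0$, then the sum of $q_k$ over its neighbours is at most $3.75^dQ\,e^{O(\eta)S^2}$.*

For a neighbour $U_k$, let $v$ be the unit vector in the direction of $\mu_k-\mu_i$, and let $Y$ be as in Claim 1 with $j=k$. By (18), $\Pr(v\cdot Y\ge3)\le\frac14$. So with probability at least $\frac14$, both $v\cdot Y<3$ and $|Y|<e^\eta S$. In that case
$$|\mu_k+Y-\mu_i|^2\le(3.6S)^2+21.6S+e^{2\eta}S^2\le(3.75S)^2.$$
The regions overlap only in null sets, so $\sum q_k\le4r(B(\mu_i,3.75S))$. The claim follows from (15).

To finish, let $U_i$ contain $x_0$. Then $U_i\subseteq B(0,3.6S)$, so all its neighbours meet $B(0,10S)$.

Suppose $d\ge d_0$. Claim 4 gives (11). Claim 5 gives $\rho\ge S/\sqrt{3.2}\ge0.55\sqrt d$, while (19) and (20) give $\log z\ge-O(\eta)$ and hence $\rho\le1.01\sqrt d$. This proves (12). The lower bound in (13) is Claim 6. Applying Claim 5 and (20) to each neighbour gives $q_k\ge3.2^{-d/2}Q\,e^{-O(\eta)d}$. So by Claim 7,
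$$N\le\bigl(3.75\sqrt{3.2}\bigr)^de^{O(\eta)d}\le7^d,$$
because $3.75\sqrt{3.2}<6.71$.

Suppose instead that $d<d_0$. With $\eta$ now fixed, $S$ lies between $1$ and an absolute constant. Claim 4 bounds the inner and outer radii, and (19) and (20) bound $|\log z|$. Claim 7 and the inequality $q_k\ge Qe^{-1.59S^2}$ bound $N$ from above, and $N\ge1$. So a suitable $C$ exists. ∎

**Remark 2.** The exponential lower bound is not due to facets of negligible total size. By (25), the distribution of mass among the pyramids has entropy at least $0.155d$.

**Remark 3.** Some hypothesis on the prior is needed. If $\Pi$ is a point mass, then the estimator with a single region is optimal, by Gibbs' inequality. It is also essential to optimize the number of regions, as the prescribed number $1$ shows.

**Remark 4.** We have not used the fact that $r$ is a mixture of the densities (1). Taking $\phi(x)=|x|^2/\beta$, Theorem 4 therefore applies to vector quantizers which minimize mean squared error plus $\beta$ times entropy, for a source density with finite variance. If this density is continuous and positive at $x_0$, then flatness holds with constant $p$ for all small $\beta$. Indeed, the ball in (10) then has radius $O(\sqrt{\beta\log(1/\beta)})$ in the original coordinates.

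## 5 SMML estimators for large samples

In this section the data are the mean of $n$ independent observations. One observation comes from a family of the form (1) with $\Theta$ open, except that Lebesgue measure may be replaced by any measure. The symbols $\psi$ and $\phi$ refer to one observation.

We assume that for each $\theta$, the mean has a bounded density for some sample size. This includes, for example, normal data with unknown mean and variance. For large $n$ the mean then has a family of densities $f_n$ as in Section 2, with $n\phi$ in place of $\phi$. We also assume that $\Pi$ has a continuous positive density, and we keep the assumption that $L$ can be made finite.

**Lemma 5.** *The marginal density $r_n$ of the mean converges to a positive continuous function, uniformly on compact subsets of $\mathcal X$.*

*Proof.* This is deferred to Appendix A. ∎

**Corollary 6.** *Let $\mathcal K\subset\mathcal X$ be compact. For all sufficiently large $n$, the conclusions of Theorem 4 hold at every $x_0\in\mathcal K$, for every SMML estimator. In particular, if $x_0\in\mathcal K\cap U_i$ and $\hat\theta=\nabla\phi(x_0)$ is the maximum likelihood estimate, then*
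$$(\theta_i-\hat\theta)\cdot\operatorname{Hess}\psi(\hat\theta)\,(\theta_i-\hat\theta)\le C'd/n\tag{26}$$
*for an absolute constant $C'$. If $\mathcal K$ has non-empty interior, the number of regions meeting it is of exact order $n^{d/2}$ as $n\to\infty$.*

*Proof.* In standard coordinates at $x_0$, take $p$ to be constant and equal to the marginal density at $x_0$. By Lemma 5, $p$ is of order $n^{-d/2}$ uniformly on $\mathcal K$, so we can take $R=O(\sqrt{\log n})$. In the original coordinates, $B(0,R)$ has diameter $O(\sqrt{(\log n)/n})$. Lemma 5 and the continuity of $\operatorname{Hess}\phi$ then give (10) for large $n$, uniformly in $x_0$.

Inequality (26) follows from (11) and (16), written in the original coordinates. By (11) and (12), the regions meeting $\mathcal K$ have diameters tending to zero and volumes of order $n^{-d/2}$, which gives their number. ∎

**Remark 5.** Inequality (26) is a deterministic form, for continuous exponential families, of the localisation required in assumption (A7) of [10]. That paper treats countable data, and it suggests both this scale and the count $n^{d/2}$ on heuristic grounds, including a cell-splitting argument.

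## 6 SMML estimators for a normal mean

We now let $(X|\theta)\sim N_d(\theta,I)$, so that $\mu_i=\theta_i$ and $D(x,y)=\frac12|x-y|^2$. For a wide normal prior, Theorem 4 applies with a threshold that does not depend on the dimension.

**Corollary 7.** *Let $\Pi=N_d(0,\tau^2I)$ and $s^2=1+\tau^2$, and suppose $s\ge4\sqrt K/\eta$. Then the conclusions of Theorem 4 hold at every $x_0$ with $|x_0|\le\frac12\eta s^2\sqrt d$.*

*Proof.* The marginal is $N_d(0,s^2I)$, and we take $p=r$. Then
$$d+\log_+(1/r(x_0))\le d+\tfrac d2\log(2\pi s^2)+\tfrac12ds^2\le4ds^2,$$
so we can take $R=2s\sqrt{Kd}$. On $B(x_0,R)$ we have $|\nabla\log r|\le(|x_0|+R)/s^2\le\eta\sqrt d$. ∎

For large $s$, this ball extends far beyond the typical radius $s\sqrt d$ of the data. The last theorem needs no flatness.

**Theorem 8.** *For any prior with finite second moment, every SMML estimator of a normal mean has the following properties.*

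*(a) The closed convex hull of the assertions contains the support of $\Pi$.*

*(b) There are finitely many regions if and only if the support of $\Pi$ is bounded.*

*(c) If the support of $\Pi$ lies in no half-space, then every region is a polytope.*

*Proof.* (a) Otherwise there are a unit vector $v$ and a number $c$ such that $v\cdot\theta_j\le c$ for all $j$ but $\Pi(v\cdot\theta>c)>0$. Choose $\delta>0$ and a bounded set of positive prior probability on which $v\cdot\theta\ge c+3\delta$.

Let $x=tv+y$ with $t>0$ and $|y|\le\delta$. Then $\lambda_j(x)=\lambda_j(y)+tv\cdot\theta_j\le\frac12|y|^2+tc$, so
$$w(x)\ge\tfrac12t^2-t(c+\delta).$$
Integrating $f(x|\theta)$ over the chosen set gives $\log r(x)\ge-\frac12t^2+t(c+2\delta)-O(1)$ as $t\to\infty$. Applying (6) to the ball $B(tv,\delta)$ and its centre gives
$$\tfrac12t^2-t(c+\delta)\le\tfrac12t^2-t(c+2\delta)+O(1),$$
which is false for large $t$.

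(b) If the support is unbounded, there are infinitely many assertions by (a). Suppose it is bounded, and let $\sigma(v)$ be the maximum of $v\cdot\theta$ over it. This is a continuous function of $v$. For $|v|=1$ and $t\ge0$, Lemma 1(c) and Jensen's inequality give
$$q_je^{tv\cdot\theta_j}\le\mathbb E\,e^{tv\cdot X}\le e^{t\sigma(v)+t^2/2}.\tag{27}$$

Assume there are infinitely many regions. Since $\theta_j\in U_j$, Lemma 1(b) gives a subsequence with $|\theta_j|\to\infty$ and $v_j=\theta_j/|\theta_j|\to v$. Fix a term $\theta_i$ of it with $v\cdot\theta_i>\sigma(v)$. For large $j$, use (27) in the direction $v_j$ with $t=|\theta_j|-\sigma(v_j)$, and then use $\theta_j\in U_j$. This gives
$$\tfrac12\bigl(|\theta_j|-\sigma(v_j)\bigr)^2\le-\log q_j\le-\log q_i+\tfrac12|\theta_j-\theta_i|^2.$$
Hence $|\theta_j|\,(v_j\cdot\theta_i-\sigma(v_j))$ is bounded above. This is a contradiction, because the second factor has a positive limit.

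(c) An unbounded region $U_i$ is closed and convex, so it contains a ray with some direction $v$. By (5), $v\cdot\theta_j\le v\cdot\theta_i$ for all $j$, and then (a) places the support in a half-space. So every region is compact, and Lemma 1(d) applies. ∎

**Remark 6.** The finiteness criteria of [9] compare the tail of the source with the distortion. A prior with bounded support is a borderline case, since then $-\log r(x)\sim\frac12|x|^2$. For the two-dimensional normal example computed in [6], Theorem 8 shows that an exact SMML estimator has infinitely many regions, all of them bounded polygons.

## 7 Summary

We examined the individual regions of SMML estimators for exponential families, with no restriction on their number or smoothness. Adding an assertion showed that the data are concentrated within each region, and lowering a coding probability bounded a weighted sum of facet areas. Where the model varies slowly, these facts and the isoperimetric inequality showed that every region is a polytope of Fisher diameter of order $\sqrt d$ with $e^{\Theta(d)}$ facets. We applied this to large samples and to wide normal priors, and we characterized the priors with finite second moment for which an SMML estimator of a normal mean has finitely many regions. We have not computed the absolute constants in Theorem 4, and we do not claim that the bases $7/6$ and $7$ are best possible.

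## Appendix A: Proofs of technical lemmas

*Proof of Lemma 1.* For any codebook, $\lambda_j\le\log q_j+\phi$ and the $q_j$ are summable. So on a compact subset of $\mathcal X$, all but finitely many $\lambda_j$ lie strictly below $\lambda_1$. Hence the infimum in (4) is attained, and the sets (5) form a locally finite cover of $\mathcal X$.

The codebook of an estimator satisfies $J\le L$. Conversely, given a codebook with finite $J$, assign each $x$ to its first minimizing index, delete the entries used with probability zero, and normalize the $q_i$. Deletion does not increase $J$. Multiplying all $q_i$ by $t$ changes $J$ by $-\log t+(t-1)\sum q_i$, which is least at $t=1/\sum q_i$. We thus obtain an estimator with $L\le J$. Therefore $\inf L=\inf J$, and it suffices for existence to minimize $J$.

We use a compactness argument of the kind used for quantizers in [9]. Take a minimizing sequence of normalized codebooks, each in decreasing order of $q_i$, so that $q_i^{(k)}\le1/i$. Absent entries are given weight zero. Pass to a subsequence along which each $q_i^{(k)}$ has a limit $q_i$ and, when $q_i>0$, $\theta_i^{(k)}$ converges in the one-point compactification of $\Theta$. Keep the indices for which $q_i>0$ and the limit lies in $\Theta$. Define $w$ from these limits, with $w=\infty$ if there are none.

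For $x\in\mathcal X$ and small $\varepsilon>0$,
$$\psi(\theta)-x\cdot\theta\ge\varepsilon|\theta|-\max_{B(x,\varepsilon)}\phi.$$
Since $\psi$ is lower semicontinuous, the sublevel sets of the left side are compact subsets of $\Theta$. So $-\log q_i^{(k)}+D(x,\mu_i^{(k)})\to\infty$ for every discarded index. This expression is also at least $\log i$ for all $i$ and $k$. Hence $\liminf_kw^{(k)}(x)\ge w(x)$. By Fatou's lemma, $\mathbb E\,w(X)\le\inf J$. So some index is kept, and since $\sum q_i\le1$, the limiting codebook minimizes $J$.

Now take any SMML estimator. Its codebook has $J=L=\inf J$, so almost every point of $U_i$ lies in the set (5). If $\mu_i=\mu_j$ with $i\ne j$, replacing the two entries by $(q_i+q_j,\mu_i)$ would strictly reduce $J$. So the assertions are distinct, and the sets (5) overlap only within hyperplanes. This proves (a) and (b).

Replacing $q_i$ by $t>0$ changes $J$ by at most $t-q_i-r(U_i)\log(t/q_i)$. This must be non-negative for all $t$, so $q_i=r(U_i)$. Since $\theta_i$ is interior to $\Theta$, there are $\varepsilon>0$ and $M$ with $D(x,\mu_i)\ge\varepsilon|x|-M$ for all $x$. So $X$ is integrable on $U_i$. Its conditional mean $y$ lies in the convex set $\mathcal X$. By (3), replacing $\mu_i$ by $y$ reduces $L$ by $q_iD(y,\mu_i)$, so $y=\mu_i$. This proves (c).

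Finally, suppose $U_i$ is compact. The regions are closed in $\mathcal X$ and locally finite. So $U_i$ has finitely many neighbours, and together with $U_i$ they cover an open set $\Omega\supset U_i$. Let $P$ be the polyhedron defined in (d). Then $P\cap\Omega=U_i$, so $U_i$ is both open and closed in $P$. As $P$ is connected, $P=U_i$. ∎

*Proof of Lemma 5.* This is the usual combination of a local limit theorem with Laplace's method. Let $\theta$ range over a compact subset of $\Theta$, and cover this set by finitely many simplices in $\Theta$. Choose $n_0$ so that $f_{n_0}(\cdot|\theta)$ is bounded at all their vertices. Since $e^{n_0x\cdot\theta}$ is convex in $\theta$, these densities are then uniformly bounded on the compact set.

Let $\chi_\theta$ be the characteristic function of one centred observation. By Plancherel's theorem, $\int|\chi_\theta|^{2n_0}$ is uniformly bounded. So for $n\ge2n_0$ we can take the densities $f_n$ to be continuous, and Fourier inversion gives
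$$f_n(\nabla\psi(\theta)|\theta)=\Bigl(\frac n{2\pi}\Bigr)^d\int\chi_\theta(t)^n\,dt.$$
Near $t=0$ we have, uniformly in $\theta$,
$$\chi_\theta(t)=\exp\bigl(-\tfrac12t\cdot\operatorname{Hess}\psi(\theta)\,t+O(|t|^3)\bigr).$$
For each $\delta>0$, $\sup_{|t|\ge\delta}|\chi_\theta(t)|<1$, because a power of $\chi_\theta$ is the characteristic function of a density. This supremum is continuous in $\theta$, since the family is continuous in total variation, so it is uniformly below $1$. The range $|t|\ge\delta$ therefore contributes an exponentially small amount. Rescaling the rest by $\sqrt n$ gives
$$f_n(x|\nabla\phi(x))=(1+o(1))\Bigl(\frac n{2\pi}\Bigr)^{d/2}\bigl(\det\operatorname{Hess}\phi(x)\bigr)^{1/2},$$
uniformly for $x$ in compact subsets of $\mathcal X$.

If $\Pi'$ is the density of the prior, then
$$r_n(x)=f_n(x|\nabla\phi(x))\int_\Theta\exp\bigl(-n[\phi(x)-x\cdot\theta+\psi(\theta)]\bigr)\,\Pi'(\theta)\,d\theta.$$
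The bracket is convex in $\theta$, with minimum $0$ at $\nabla\phi(x)$, where its Hessian is $(\operatorname{Hess}\phi(x))^{-1}$. Outside any fixed neighbourhood of this point it is bounded away from zero, locally uniformly in $x$. Laplace's method then gives
$$r_n(x)\to\Pi'(\nabla\phi(x))\det\operatorname{Hess}\phi(x),$$
uniformly on compact sets. ∎
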